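# Leaky Error Feedback Lets Hard-Thresholding Recover Sparse Least-Squares Solutions at Exact Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

To find a $k^*$-sparse minimizer, iterative hard-thresholding must in the worst case keep $\Omega(\kappa^2k^*)$ coordinates, where $\kappa$ is the restricted condition number. This is so even for noiseless least squares. We show that a recursive bias removes this relaxation: the part discarded by thresholding is multiplied by $1-\alpha$ and added to the next step. On least squares with restricted strong convexity at level $O(\kappa k^*)$, the choice $\alpha=1/(8\kappa)$ keeps only $k^*$ coordinates. For every $\kappa$, it converges in $O(\kappa\log(\kappa/\varepsilon))$ steps, up to a system error proportional to the gradient at the target. More generally, let the objective be a quadratic with restricted curvature $v$ at a sufficient level, plus a convex $\Delta$-smooth term. Then sparsity of order $(1+\Delta^2/v^2)k^*$ is sufficient and, for this iteration, necessary. The upper bounds follow from one pathwise inequality, which allows arbitrary gradient errors and, for quadratics, projection onto any closed set. It covers first-order and zeroth-order oracles with one sample and one direction per step. Among methods with $k^*$-sparse gradient queries, the least-squares iteration count is optimal up to the logarithm, and the level $\kappa k^*$ is needed, up to a constant, for a dimension-free rate.

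## 1 Introduction

Sparse learning is often posed as the $\ell_0$-constrained problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t.}\quad\|x\|_0\le k^*.$$

The standard method is iterative hard-thresholding (IHT),

$$x^{t+1}=\mathcal H_k(x^t-\eta g^t),$$

where $g^t$ estimates $\nabla f(x^t)$ and $\mathcal H_k$ keeps the $k$ entries of largest magnitude. Its appeal over $\ell_1$ methods is that the user sets the sparsity directly.

However, $\mathcal H_k$ is expansive, and the choice $k=k^*$ is safe only for well-conditioned problems. In general one takes $k$ of order $\kappa^2k^*$ (Jain et al., 2014), and variance-reduced versions inherit this requirement (Li et al., 2016; Shen & Li, 2017). The zeroth-order analysis of de Vazelhes et al. (2022) takes $k$ of order $\kappa^4k^*$ and order $k$ directions per step. A different thresholding operator (Liu & Foygel Barber, 2020) or adaptive regularization (Axiotis & Sviridenko, 2022) lowers the requirement to order $\kappa k^*$.

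The paper *Fight Fire with Fire* (Anonymous) proposes another view. It treats $\nabla^t_{HT}=(x^t-x^{t+1})/\eta$ as a biased gradient and argues that a recursive bias in the oracle partly offsets the bias of thresholding. Its rates still lose a term proportional to the hard-thresholding coefficient $\gamma_k=\frac12\sqrt{k^*/k}$ at every step. This leaves the following question.

> Can a recursive bias cancel enough of the thresholding bias that no sparsity relaxation is needed? If so, what happens to the other errors of the oracle?

We answer it by running the recursion on the thresholding bias itself:

$$\tilde g^t=g^t+(1-\alpha)\big(\tilde g^{t-1}-\nabla_{HT}^{t-1}\big),\qquad x^{t+1}=\mathcal H_k(x^t-\eta\tilde g^t),\tag{1}$$

with $\tilde g^0=g^0$. This is error feedback with a leak $\alpha$. Our contributions are as follows.

1. **Cancellation.** Under the curvature and step-size conditions of Theorem 1, the recursion replaces $\gamma_k$ by $\alpha\gamma_k$ in the rate. All oracle errors enter only through one moving average.
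2. **Exact sparsity.** For least squares with restricted strong convexity at level $(\lceil16\kappa\rceil+1)k^*$, the choice $k=k^*$ gives linear convergence for every $\kappa$, up to a system error. This extends to one-sample and one-direction oracles with smooth components (Section 4).
3. **Matching lower bounds.** The sparsity that (1) needs is determined by the non-quadratic part of $f$, and not by $\kappa$ (Theorem 3). Theorem 4 gives lower bounds for all methods with sparse queries.

**Earlier work on the iteration.** Iteration (1) is already used in practice. For $\alpha=0$ it is the straight-through estimator (Bengio et al., 2013), or pruning with feedback (Lin et al., 2020). For $\alpha>0$ it is blended gradient descent (Yin et al., 2019), or SR-STE (Zhou et al., 2021). It also resembles the locally competitive dynamics of Rozell et al. (2008). The guarantees we know of retain a pruning-error term (Lin et al., 2020), give descent when $\alpha\gtrsim\eta L$ (Yin et al., 2019), or assume a near-isometry (Mohamed et al., 2024). Exact sparsity requires the much smaller leak $\alpha\lesssim\eta v$.

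Our proof shows that, on a quadratic, the moving average of the iterates follows a block Frank–Wolfe step in the sense of Allen-Zhu et al. (2017), up to a transient. See also Garber (2026). Given this identification, the case of exact gradients, a globally strongly convex quadratic and a sparse minimizer is close to their analysis. Their method evaluates gradients at the dense average, whereas (1) evaluates them only at sparse points. The two methods differ for non-quadratic objectives and for stochastic oracles. To work under restricted curvature we use Maurey's sampling argument, as in the transfer principle of Oliveira (2016).

## 2 Understanding the Bias of Thresholding

We write $\|\cdot\|$ for the Euclidean norm. Fix a set $\mathcal C\subseteq\mathbb R^d$ and a target $x^*\in\mathcal C$, which need not be stationary. In the *sparse case*, $\mathcal C=\{x:\|x\|_0\le k\}$ and $\|x^*\|_0\le k^*\le k\le d$. Errors are measured in the seminorm

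$$\|w\|_{\mathcal C}=\sup_{x\in\mathcal C\setminus\{x^*\}}\frac{|\langle w,x-x^*\rangle|}{\|x-x^*\|}\le\|w\|.$$

In the sparse case, $\|w\|_{\mathcal C}\le\sqrt{2k}\,\|w\|_\infty$.

### 2.1 Thresholding operator

**Assumption 1 (Relative concavity).** The map $P:\mathbb R^d\to\mathcal C$ and the constant $\gamma\in[0,\frac12]$ satisfy

$$\langle z-P(z),\,x^*-P(z)\rangle\le\gamma\|x^*-P(z)\|^2\quad\text{for all }z.$$

This notion and the two sparse examples below are due to Liu & Foygel Barber (2020).

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

- *(a) $P$ is a nearest-point map onto a closed set, and $\gamma=\frac12$.*
- *(b) $P=\mathcal H_k$ and $\gamma=\gamma_k$.*
- *(c) $P$ is reciprocal thresholding (defined in Appendix A), $k\ge3k^*$, and $\gamma=k^*/(k-k^*)$.*

### 2.2 Objective

**Assumption 2 (Restricted curvature of order $r$).** We have $f=q+\varphi$, where $q$ is quadratic with Hessian $Q$ and $\varphi$ is differentiable. There are constants $v>0$, $\Delta\ge0$ and $L\ge\max\{v,\Delta\}$ such that:

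- (a) $u^\top Qu\ge v\|u\|^2$ whenever $u=\frac1r\sum_{i=1}^r(x_i-x^*)$ with $x_1,\dots,x_r\in\mathcal C$;
- (b) $0\le u^\top Qu\le L\|u\|^2$ for all $u\in\mathcal C-\mathcal C$;
- (c) for all $x,x'\in\mathcal C$, the restriction of $\varphi$ to the affine hull of $\{x^*,x,x'\}$ is convex and $\Delta$-smooth.

We put $\kappa=L/v$ and $\omega=\max\{1,4\Delta/v\}$.

**Remark 1.** In the sparse case, (a) and (b) follow from restricted strong convexity (RSC) of $q$ at level $(r+1)k$ and restricted smoothness (RSS) at level $2k$. Least squares has $\Delta=0$ and $\omega=1$. Every $f$ with the usual $v$-RSC and $L$-RSS at level $2k+k^*$ is also covered, for every $r$: take $q=\frac v2\|x\|^2$ and $\Delta=L-v$.

### 2.3 Error feedback as a recursive bias

> **Algorithm 1 (EF-HT).** Input: $x^0\in\mathcal C$, step size $\eta>0$, leak $\alpha\in[0,1]$.
>
> Set $z^0=x^0$. For $t=0,1,\dots$, obtain $g^t$ and set
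> $$z^{t+1}=x^t-\eta g^t+(1-\alpha)(z^t-x^t),\qquad x^{t+1}=P(z^{t+1}).$$

For $P=\mathcal H_k$ this is (1), with $z^{t+1}=x^t-\eta\tilde g^t$. The choice $\alpha=1$ gives IHT.

For $\alpha>0$, put $\lambda=\eta/\alpha$. A kept coordinate moves with step size $\eta$, while a discarded coordinate accumulates up to $\lambda$ times a persistent gradient. Thus $\eta$ controls stability and $\lambda$ controls support selection. IHT forces the two to be equal.

## 3 Interaction of Biases under Error Feedback

Write $h^t=x^t-x^*$ and $G(x)=\nabla\varphi(x)-\nabla\varphi(x^*)$. We collect the oracle error and the gradient at the target in

$$b^t=g^t-\nabla f(x^t)+\nabla f(x^*),$$

and define the filtered error

$$\xi^t=(1-\alpha)^th^0-\eta\sum_{j<t}(1-\alpha)^{t-1-j}b^j.\tag{2}$$

The support of $x^t$ may change at every step, and $f(x^t)$ need not decrease. We therefore track a distribution over past iterates. Let $\pi_0$ be the point mass at $x^*$. Let $\pi_{t+1}$ be the mixture of $\pi_t$, with weight $1-\alpha$, and the point mass at $x^t$, with weight $\alpha$.

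**Lemma 2.** *Let $\alpha>0$ and $\bar h^t=\mathbb E_{X\sim\pi_t}[X-x^*]$. Then*

$$z^t-x^*=\bar h^t-\lambda Q\bar h^t-\lambda\,\mathbb E_{X\sim\pi_t}G(X)+\xi^t.$$

The mean $\bar h^t$ is dense in general. The next lemma shows that restricted curvature still applies to it, at a cost proportional to the variance of $\pi_t$.

**Lemma 3.** *Let Assumption 2 hold. Let $X$ have a finitely supported distribution on $\mathcal C$, and let $x\in\mathcal C$. Put $h=x-x^*$, $\bar h=\mathbb E[X-x^*]$, and*

$$V=\mathbb E\|X-\mathbb EX\|^2,\qquad R=\mathbb E\|x-X\|^2=\|h-\bar h\|^2+V.$$

*Then*

- *(i) $\bar h^\top Q\bar h\ge v\|\bar h\|^2-LV/r$;*
- *(ii) $(h-\bar h)^\top Q(h-\bar h)\le LR$;*
- *(iii) $-\langle h,\mathbb EG(X)\rangle\le\Delta R/4$.*

The thresholding inequality supplies a negative multiple of $R$ that absorbs all three costs. This gives our main inequality.

**Theorem 1 (Bias cancellation).** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1]$. Suppose that*

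$$\eta L\le\tfrac18,\qquad\lambda\Delta\le\tfrac14,\qquad r\ge16\lambda L,\qquad\delta:=\lambda v-\gamma\in(0,1].$$

*Put $\rho=1-(\eta v-\alpha\gamma)/8$. Then, for every sequence $(g^t)$ and every $T\ge0$,*

$$\sum_{t=0}^T\rho^{T-t}\|x^t-x^*\|^2\le\frac{100}{\delta^2}\sum_{t=0}^T\rho^{T-t}\|\xi^t\|_{\mathcal C}^2.\tag{3}$$

**Remark 2.** Contraction requires $\eta v>\alpha\gamma$. For IHT this forces $\gamma_k\lesssim1/\kappa$, and any reduction of the step size forces a larger $k$. With $\alpha=\eta v$, the condition holds for every $\gamma\le\frac12$, however small the step size is.

**Remark 3.** Inequality (3) is pathwise, so the errors may be biased, dependent or adversarial. Since $\xi^t$ is linear in them, errors from several sources add, and errors that average out over $1/\alpha$ steps are suppressed.

## 4 Convergence of Error-Feedback Hard-Thresholding

Throughout this section, Assumptions 1 and 2 hold, $x^0$ is fixed, and

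$$\gamma\le\frac1{2\omega},\qquad r\ge\frac{16\kappa}{\omega},\qquad\eta\le\frac1{8L},\qquad\alpha=\omega\eta v.\tag{4}$$

For $\mathcal H_k$, the first condition reads $k\ge\omega^2k^*$. For reciprocal thresholding, it reads $k\ge(1+2\omega)k^*$. **When $\Delta\le v/4$, it allows $k=k^*$, and more generally projection onto any closed set.**

Put $\rho=1-\eta v/16$ and $Z=\sum_{t=0}^T\rho^{T-t}$. Define the mean error and the output by

$$\mathcal E_T=\frac1Z\sum_{t=0}^T\rho^{T-t}\,\mathbb E\|h^t\|^2,\qquad\hat x^T=P\Big(\frac1Z\sum_{t=0}^T\rho^{T-t}x^t\Big)\in\mathcal C.$$

**Theorem 2 (Several errors at once).** *Suppose that $b^t=\zeta^t+w^t$, where, for all $t$ and all deterministic weights $a_j$,*

$$\mathbb E\Big\|\sum_{j\le t}a_j\zeta^j\Big\|_{\mathcal C}^2\le\sum_{j\le t}a_j^2\big(M_1\mathbb E\|h^j\|^2+\sigma^2\big),\qquad\mathbb E\|w^t\|_{\mathcal C}^2\le M_2\mathbb E\|h^t\|^2+\beta^2.$$

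*If (4) holds, $\alpha M_1+M_2\le v^2/3000$ and $T\ge16/(\eta v)$, then*

$$\mathcal E_T\le300\,\omega\rho^T\|h^0\|^2+\frac{3000(\alpha\sigma^2+\beta^2)}{v^2}.$$

*Moreover, $\mathbb E\|\hat x^T-x^*\|^2\le4\mathcal E_T$ and $\mathbb E\|x^T-x^*\|^2\le16\,\mathcal E_T/(\eta v)$.*

The noise constant $M_1$ restricts the step size, but it places no restriction on the sparsity. Below, $C$ and $c$ denote positive absolute constants.

### 4.1 First-order algorithm

**Corollary 1 (Exact sparsity).** *Let $f(x)=\frac12\|Ax-y\|^2$ and let $x^*$ be $k^*$-sparse. Suppose that $\|Au\|^2\le L\|u\|^2$ for $2k^*$-sparse $u$, and that $\|Au\|^2\ge v\|u\|^2$ for $(\lceil16\kappa\rceil+1)k^*$-sparse $u$. Run Algorithm 1 with exact gradients and*

$$P=\mathcal H_{k^*},\qquad\eta=\frac1{8L},\qquad\alpha=\frac1{8\kappa}.$$

*For $T\ge128\kappa$,*

$$\|\hat x^T-x^*\|^2\le Ce^{-T/(128\kappa)}\|x^0-x^*\|^2+\frac{Ck^*\|\nabla f(x^*)\|_\infty^2}{v^2}.$$

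*If $\nabla f(x^*)=0$, then also $\|x^T-x^*\|^2\le C\kappa e^{-T/(128\kappa)}\|x^0-x^*\|^2$.*

**Remark 4.** Compared with Jain et al. (2014), the sparsity and the bound on the squared system error both improve by a factor of order $\kappa^2$. The required RSC level improves by a factor of order $\kappa$. The same proof applies to truncated SVD at the exact rank and to $N{:}M$ sparsity, under Assumption 2 for those sets and with system error $C\|\nabla f(x^*)\|_{\mathcal C}^2/v^2$.

**Remark 5.** Reaching $f(x)\le f(x^*)+\varepsilon$ when $\nabla f(x^*)$ is large is a different task. For that task, Axiotis & Sviridenko (2022) attain sparsity $O(\kappa k^*)$, and Lin, Mirrokni & Woodruff (2026) prove conditional hardness of improving the exponent of $\kappa$. Our bounds concern the distance to $x^*$.

**Corollary 2 (One sample per step).** *In the sparse case, assume (4), and suppose that $\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|$ for all $i$ and all $x,x'\in\mathcal C$. Use*

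$$g^t=\nabla f_{i_t}(x^t)-\nabla f_{i_t}(x^0)+\nabla f(x^0)$$

*with independent uniform indices $i_t$. For $\alpha=c/\kappa^2$ and $T\ge C\omega\kappa^2\log(2\omega)$,*

$$\mathbb E\|\hat x^T-x^*\|^2\le\tfrac12\|x^0-x^*\|^2+C\|\nabla f(x^*)\|_{\mathcal C}^2/v^2.$$

For least squares at $k=k^*$, restarting from $\hat x^T$ therefore reaches accuracy $\varepsilon$, up to the system error, with $O((n+\kappa^2)\log(1/\varepsilon))$ component gradients.

### 4.2 Zeroth-order algorithm

At each step, draw $i_t\in[n]$ and $u^t\in\{\pm1\}^d$ uniformly and independently, and use

$$g^t=\frac{f_{i_t}(x^t+\mu u^t)-f_{i_t}(x^t-\mu u^t)}{2\mu}\,u^t.\tag{5}$$

Put $K=2ek(1+2\ln(d/k))$ and $\sigma_*^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$.

**Corollary 3 (One direction per step).** *In the sparse case, assume (4), and let each $f_i$ be $L$-smooth on $\mathbb R^d$. If $\alpha\le c/(K\kappa^2)$ and $T\ge16\omega/\alpha$, then the oracle (5) gives*

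$$\mathbb E\|\hat x^T-x^*\|^2\le C\omega e^{-\alpha T/(16\omega)}\|h^0\|^2+\frac C{v^2}\Big(\alpha K\sigma_*^2+\|\nabla f(x^*)\|_{\mathcal C}^2+kL^2\mu^2d^2\Big).$$

*The term containing $\mu$ is absent when the $f_i$ are quadratic.*

**Remark 6.** For noiseless least squares this gives $O(\kappa^2k^*\log(ed/k^*)\log(1/\varepsilon))$ function values, with $k=k^*$ and one direction per step. The bound of de Vazelhes et al. (2022), which covers general smooth objectives, is $O(\kappa^6k^*\log(1/\varepsilon))$. With error feedback, the conflict they identify between gradient error and expansivity imposes no minimum number of directions.

## 5 Hard Instances

We first show that the leak can be neither too large nor too small.

**Theorem 3.** *Run Algorithm 1 with exact gradients and $P=\mathcal H_k$, breaking ties by smaller index. Let $d\ge2k$ and $k\ge k^*\ge1$. In each case below, there are a starting point $x^0\in\mathcal C$ and an objective with a $k^*$-sparse global minimizer $x^*$ that have the stated properties.*

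- *(a) If $\kappa>1$ and $\eta v<(1-1/\kappa)\,\alpha\gamma_k$, the objective is quadratic with $vI\preceq Q\preceq LI$, and $x^t=x^0\ne x^*$ for all $t$.*
- *(b) If $\eta(\Delta/9-v)>\alpha$, the objective is $\frac v2\|x\|^2$ plus a convex $\Delta$-smooth function, and $\|x^t\|\to\infty$.*
- *(c) If $\alpha=0$ and $k\ge2$, the objective is least squares with $L=1$ and RSC constant $1-s/d$ at every level $s<d$, and $x^t\not\to x^*$.*

*Consequently, fix $v$, $\Delta$ and $L\ge\max\{v,\Delta\}$. Suppose that one pair $(\eta,\alpha)$ gives $x^t\to x^*$ from every start, for every objective that has a $k^*$-sparse minimizer $x^*$ and satisfies Assumption 2 for all $r$. Then*

$$k\ge\Big(\frac{\Delta}{40v}\Big)^2k^*.$$

Together with Theorem 2, this determines the sparsity needed by (1) as $\Theta((1+\Delta^2/v^2)k^*)$.

**Remark 7.** Part (a) shows that the condition $\eta v>\alpha\gamma_k$ is sharp up to the factor $1-1/\kappa$. IHT needs $\eta<2/L$ to converge on $\frac L2\|x\|^2$. Taking $\alpha=1$ in (a) then shows that IHT needs $k>(\kappa-1)^2k^*/16$, even on noiseless least squares.

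A *$k$-sparse method* is any randomized algorithm that adaptively requests $f$ and $\nabla f$ at $T$ points, each with at most $k$ nonzero entries, and then returns an arbitrary vector $\hat x$.

**Theorem 4.** *Let $\kappa\ge33$. In each case below, for every $k$-sparse method there is a convex quadratic with a $k^*$-sparse minimizer $x^*\neq0$ that has the stated properties.*

- *(a) If $d=\lfloor(\kappa-1)/4\rfloor k^*$ and $T\le\kappa k^*/(60k)$, then $vI\preceq Q\preceq LI$ and $\mathbb E\|\hat x-x^*\|^2\ge\frac12\|x^*\|^2$.*
- *(b) If $d\ge6(k^*)^2$ and $T\le d/(4kk^*)$, then $v\|u\|^2\le u^\top Qu\le L\|u\|^2$ whenever $\|u\|_0\le(\kappa-1)k^*/4$, and $\|\hat x-x^*\|^2\ge\frac18\|x^*\|^2$ with probability at least $\frac12$.*

Thus no choice of bias gives $o(\kappa)$ gradient evaluations at $k=k^*$. No choice gives a dimension-free rate from RSC at level $o(\kappa k^*)$.

## 6 Conclusion

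A recursion on the thresholding bias multiplies its effect by the leak $\alpha$. For least squares with RSC at level $O(\kappa k^*)$, this removes the sparsity relaxation from the iterates. For general objectives, the remaining relaxation is set by the non-quadratic part, and our bound on it is tight for this iteration.

The method stores a dense vector, and its tuning uses a lower bound on $v$. The results concern the hard-thresholding iteration, and we do not claim that it solves sparse instances beyond the reach of convex relaxation. Whether the factor $\kappa^2$ in Corollaries 2 and 3 can be reduced at exact sparsity is left open.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Write $x=P(z)$. Part (a) follows by expanding $\|z-x\|^2\le\|(z-x)-(x^*-x)\|^2$.

For (b) and (c), let $F$ index the $k$ entries of $z$ of largest magnitude. Let $\tau=\max_{i\notin F}|z_i|$, with $\tau=0$ if $k=d$, and let $I=\operatorname{supp}(x^*)$.

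(b) Put $j=|I\setminus F|\le k^*$. Then

$$\langle z-x,x^*-x\rangle\le\tau\sqrt j\,\|x^*_{I\setminus F}\|.$$

Since $|F\setminus I|\ge k-k^*+j$,

$$\|x^*-x\|^2\ge\|x^*_{I\setminus F}\|^2+(k-k^*+j)\tau^2\ge2\tau\sqrt{k-k^*+j}\,\|x^*_{I\setminus F}\|.$$

The claim is trivial if $j=0$. Otherwise it follows from $j/(k-k^*+j)\le k^*/k$.

(c) Reciprocal thresholding sets $x_i=\frac12\operatorname{sign}(z_i)\big(|z_i|+\sqrt{z_i^2-\tau^2}\big)$ on $F$, and $x_i=0$ elsewhere. Thus $(z_i-x_i)x_i=\tau^2/4$ on $F$, and $\|z-x\|_\infty\le\tau$. Splitting the inner product over $I$ and $F\setminus I$ gives

$$\langle z-x,x^*-x\rangle\le\tau\sqrt{k^*}\,\|x^*-x\|-\frac{(k-k^*)\tau^2}4\le\frac{k^*}{k-k^*}\|x^*-x\|^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Since $g^t=Qh^t+G(x^t)+b^t$, the update can be written as

$$z^{t+1}-x^*=(1-\alpha)(z^t-x^*)+\alpha\big(h^t-\lambda Qh^t-\lambda G(x^t)\big)-\eta b^t.$$

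The right side of the claimed identity satisfies the same recursion. Both sides equal $h^0$ at $t=0$. $\blacksquare$

### A.3 Proof of Lemma 3

Put $U=X-x^*$, and let $X'$ be an independent copy of $X$. By Assumption 2(b),

$$V_Q:=\mathbb E(U-\bar h)^\top Q(U-\bar h)=\tfrac12\mathbb E(X-X')^\top Q(X-X')\in[0,LV].$$

(i) Let $\bar U$ be the mean of $r$ independent copies of $U$. By Assumption 2(a),

$$\bar h^\top Q\bar h+V_Q/r=\mathbb E\,\bar U^\top Q\bar U\ge v\,\mathbb E\|\bar U\|^2\ge v\|\bar h\|^2.$$

(ii) We have $(h-\bar h)^\top Q(h-\bar h)=\mathbb E(x-X)^\top Q(x-X)-V_Q\le LR$.

(iii) Fix a value of $X$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{h,U\}$. Put $a=\langle U,G(X)\rangle$. Gradients of smooth convex functions are co-coercive, so Assumption 2(c) gives $a\ge0$ and $\|\Pi G(X)\|^2\le\Delta a$. Hence

$$-\langle h,G(X)\rangle=-a+\langle U-h,\Pi G(X)\rangle\le-a+\|X-x\|\sqrt{\Delta a}\le\frac\Delta4\|X-x\|^2.$$

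Taking expectations proves the claim. $\blacksquare$

## B Proof of Theorem 1

Let $B=\lambda Q-\gamma I$, and define

$$W_t=(\bar h^t)^\top B\bar h^t,\qquad S_t=\mathbb E_{X\sim\pi_t}\|X-x^*\|^2,\qquad\Psi_t=W_t+(1-\gamma)S_t.$$

Then $\Psi_0=0$. Fix $t$ and drop it from the notation. Let $V$ and $R$ be as in Lemma 3, for $X\sim\pi_t$ and $x=x^t$. We have

$$S=\|\bar h\|^2+V,\qquad2\big(\langle h,\bar h\rangle-\|h\|^2\big)=S-\|h\|^2-R.\tag{6}$$

**Step 1: the thresholding inequality.** Assumption 1 is equivalent to

$$\langle P(z)-x^*,z-x^*\rangle\ge(1-\gamma)\|P(z)-x^*\|^2.\tag{7}$$

Thus $\langle h,z^t-x^*\rangle\ge(1-\gamma)\|h\|^2$ for $t\ge1$. This also holds for $t=0$, because $z^0=x^0$. Substituting Lemma 2 and using Lemma 3(iii),

$$\lambda\langle h,Q\bar h\rangle\le\langle h,\bar h\rangle-(1-\gamma)\|h\|^2+\frac{\lambda\Delta}4R+\langle h,\xi\rangle.$$

Subtract $\gamma\langle h,\bar h\rangle$, multiply by two, and apply (6):

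$$2\langle h,B\bar h\rangle\le(1-\gamma)\big(S-\|h\|^2-R\big)+\frac{\lambda\Delta}2R+2\langle h,\xi\rangle.\tag{8}$$

**Step 2: the change in the potential.** We have $\bar h^{t+1}=\bar h+\alpha(h-\bar h)$. Lemma 3(ii), together with $\gamma\ge0$ and $\alpha\lambda=\eta$, gives

$$W_{t+1}-W\le-2\alpha W+2\alpha\langle h,B\bar h\rangle+\alpha\eta LR.$$

Also $S_{t+1}-S=\alpha(\|h\|^2-S)$. When these are combined with (8), the terms in $S-\|h\|^2$ cancel. Since $1-\gamma-\lambda\Delta/2-\eta L\ge\frac14$, we obtain

$$\Psi_{t+1}-\Psi\le-\alpha\Big(2W+\frac R4\Big)+2\alpha\langle h,\xi\rangle.\tag{9}$$

**Step 3: restricted curvature.** Put $W'=W+V/16$. Lemma 3(i) and $r\ge16\lambda L$ give $W'\ge\delta\|\bar h\|^2$. Using $\gamma\le\frac12$ and $\delta\le1$, we get

$$0\le\Psi\le W'+\|\bar h\|^2+V\le\frac2\delta W'+V.$$

In particular, $\frac\delta8\Psi\le\frac14W'+\frac18V$. Therefore

$$\begin{aligned}2W+\frac R4&=2W'+\frac V8+\frac14\|h-\bar h\|^2\\&\ge\frac\delta8\Psi+\frac\delta4\big(7\|\bar h\|^2+\|h-\bar h\|^2\big)\\&\ge\frac\delta8\Psi+\frac\delta5\|h\|^2.\end{aligned}$$

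The last step uses the Cauchy–Schwarz bound $\|h\|^2\le\frac87(7\|\bar h\|^2+\|h-\bar h\|^2)$.

**Step 4: summation.** We have $2\langle h,\xi\rangle\le\frac\delta{10}\|h\|^2+\frac{10}\delta\|\xi\|_{\mathcal C}^2$ and $\rho=1-\alpha\delta/8$. So (9) becomes

$$\Psi_{t+1}\le\rho\Psi_t-\frac{\alpha\delta}{10}\|h^t\|^2+\frac{10\alpha}\delta\|\xi^t\|_{\mathcal C}^2.$$

Multiply by $\rho^{T-t}$ and sum over $0\le t\le T$. Since $\Psi_0=0$ and $\Psi_{T+1}\ge0$, this proves (3). $\blacksquare$

## C Proofs for the First-Order and Zeroth-Order Algorithms

### C.1 Proof of Theorem 2

Assumption 1 remains true when $\gamma$ is increased, so take $\gamma=1/(2\omega)$. By (4), $\alpha\le\frac12$ and $\lambda=1/(\omega v)$. Theorem 1 then applies with

$$\delta=\frac1{2\omega},\qquad\frac\lambda\delta=\frac2v,\qquad\rho=1-\frac{\eta v}{16}.$$

Put $m_j=\mathbb E\|h^j\|^2$ and $c_j=(\alpha M_1+M_2)m_j+\alpha\sigma^2+\beta^2$. Split (2) into the initial term, the $\zeta$-sum and the $w$-sum. The hypotheses, with Cauchy–Schwarz for the $w$-sum, give

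$$\mathbb E\|\xi^t\|_{\mathcal C}^2\le3(1-\alpha)^{2t}m_0+3\lambda^2\alpha\sum_{j<t}(1-\alpha)^{t-1-j}c_j.$$

Together with (3), this shows inductively that every $m_t$ is finite. Since $\rho-(1-\alpha)\ge7\alpha/8$,

$$\sum_{t=0}^T\rho^{T-t}(1-\alpha)^{2t}\le\frac{\rho^T}\alpha,\qquad\sum_{t=j+1}^T\rho^{T-t}(1-\alpha)^{t-1-j}\le\frac{8\rho^{T-j}}{7\alpha}.$$

Taking expectations in (3) now yields

$$\mathcal E_T\le\frac{300\rho^Tm_0}{\alpha\delta^2Z}+\frac{1500}{v^2}\Big((\alpha M_1+M_2)\mathcal E_T+\alpha\sigma^2+\beta^2\Big).$$

The coefficient of $\mathcal E_T$ on the right is at most $\frac12$. Since $T\ge1/(1-\rho)$, we have $Z\ge4/(\alpha\delta)$. Rearranging gives the bound on $\mathcal E_T$.

By (7), $\|P(z)-x^*\|\le2\|z-x^*\|$, so Jensen's inequality gives the bound for $\hat x^T$. Finally, $m_T\le Z\mathcal E_T$ and $Z\le16/(\eta v)$. $\blacksquare$

### C.2 Proof of Corollary 1

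Here $\Delta=0$, $\omega=1$ and $\gamma=\frac12$. Assumption 2 and (4) hold with $r=\lceil16\kappa\rceil$. Apply Theorem 2 with $\zeta^t=0$, $w^t=\nabla f(x^*)$, $M_1=M_2=\sigma=0$ and $\beta^2=2k^*\|\nabla f(x^*)\|_\infty^2$. $\blacksquare$

### C.3 Proof of Corollary 2

The vectors $\zeta^t=g^t-\nabla f(x^t)$ are martingale differences, and

$$\mathbb E\|\zeta^t\|^2\le L^2\,\mathbb E\|x^t-x^0\|^2\le2L^2(m_t+m_0).$$

By orthogonality of martingale differences, Theorem 2 applies with $M_1=2L^2$, $\sigma^2=2L^2m_0$, $M_2=0$ and $\beta=\|\nabla f(x^*)\|_{\mathcal C}$. Take $\alpha=10^{-5}/\kappa^2$. Then

$$4\mathcal E_T\le\big(1200\,\omega\rho^T+0.24\big)m_0+12000\,\beta^2/v^2.$$

Since $1-\rho=\alpha/(16\omega)$, the stated $T$ gives $1200\,\omega\rho^T\le\frac14$. $\blacksquare$

### C.4 Proof of Corollary 3

For $p\ge2$, we use the standard inequality

$$\|a+b\|_p^2\le\|a\|_p^2+\langle J(a),b\rangle+(p-1)\|b\|_p^2,$$

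where $J$ is the gradient of $\|\cdot\|_p^2$ (see Dümbgen et al., 2010). Hölder's inequality gives $\|w\|_{\mathcal C}^2\le(2k)^{1-2/p}\|w\|_p^2$. Take $p=2+2\ln(d/k)$. For any martingale differences $\zeta^j$, it follows that

$$\begin{aligned}\mathbb E\Big\|\sum_ja_j\zeta^j\Big\|_{\mathcal C}^2&\le(p-1)(2k)^{1-2/p}d^{2/p}\sum_ja_j^2\,\mathbb E\|\zeta^j\|_\infty^2\\&\le K\sum_ja_j^2\,\mathbb E\|\zeta^j\|_\infty^2.\end{aligned}$$

Let $\zeta^t=\langle\nabla f_{i_t}(x^t),u^t\rangle u^t-\nabla f(x^t)$. These are martingale differences, and

$$\mathbb E\|\zeta^t\|_\infty^2\le4\,\mathbb E\|\nabla f_{i_t}(x^t)\|^2\le8L^2m_t+8\sigma_*^2.$$

By smoothness, the quotient in (5) differs from $\langle\nabla f_{i_t}(x^t),u^t\rangle$ by at most $L\mu d/2$. For quadratics the two are equal. Hence $w^t=b^t-\zeta^t$ satisfies

$$\|w^t\|_{\mathcal C}\le\|\nabla f(x^*)\|_{\mathcal C}+\sqrt k\,L\mu d=:\beta.$$

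Apply Theorem 2 with $M_1=8KL^2$, $\sigma^2=8K\sigma_*^2$ and $M_2=0$. $\blacksquare$

## D Proofs for the Hard Instances

Write $\mathbf 1_I$ for the indicator vector of $I$, and $\mathbf 1$ for the all-ones vector.

### D.1 Proof of Theorem 3

(a) Take disjoint sets $I$ and $J$ of sizes $k^*$ and $k$. Put $p=\mathbf 1_I/\sqrt{k^*}$ and $u=\mathbf 1_J/\sqrt k$. Let $f(x)=\frac12(x-x^*)^\top Q(x-x^*)$, where

$$Q=v\,\mathrm{Id}+\frac{L-v}2(p+u)(p+u)^\top,\qquad x^*=\frac{\kappa+1}{\kappa-1}\,p,\qquad x^0=u.$$

The eigenvalues of $Q$ are $v$ and $L$, and $\nabla f(u)=-\frac{2v\kappa}{\kappa-1}p$. If $x^0=\dots=x^{t-1}=u$, then

$$z^t=u+\lambda\big(1-(1-\alpha)^t\big)\frac{2v\kappa}{\kappa-1}\,p.$$

The hypothesis says that $\frac{2\lambda v\kappa}{(\kappa-1)\sqrt{k^*}}<\frac1{\sqrt k}$. Hence $x^t=u$, and the claim follows by induction.

(b) Let $u_1$ and $u_2$ be the normalized indicators of the first $k$ and the next $k$ coordinates. Put

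$$\varphi(x)=\frac\Delta{18}\Big(\langle u_1-2u_2,x\rangle_+^2+\langle u_2-2u_1,x\rangle_+^2\Big).$$

This function is convex. It is $\Delta$-smooth because the Gram matrix of $u_1-2u_2$ and $u_2-2u_1$ has largest eigenvalue $9$. The minimizer of $f=\frac v2\|x\|^2+\varphi$ is $x^*=0$. Start at $x^0=u_1$.

Suppose that $z^t=a_1u_1+a_2u_2$ with $s_t:=a_1+a_2>0$. Let $a=\max\{a_1,a_2\}$ and $a'=\min\{a_1,a_2\}$. Then $x^t=au_i$ for an index $i$ with $a_i=a$, and

$$\nabla f(x^t)=va\,u_i+\frac{\Delta a}9\,(u_i-2u_{3-i}).$$

So $z^{t+1}$ has the same form. With $\chi=\eta(\Delta/9-v)-\alpha>0$,

$$s_{t+1}=s_t-\alpha a'+\eta(\Delta/9-v)a\ge s_t+\chi a\ge(1+\chi/2)s_t.$$

Thus $\|x^t\|\ge s_t/2\to\infty$.

(c) Let $Q=\mathrm{Id}-\mathbf 1\mathbf 1^\top/d$, $f(x)=\frac12\|Q(x-x^*)\|^2$ and $x^0=0$. Let $x^*$ have one entry equal to $1$, another $k^*-1$ entries equal to $1/(2d)$, and all others zero. The RSC constant follows from $\langle\mathbf 1,u\rangle^2\le\|u\|_0\|u\|^2$.

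Since $\alpha=0$ and $Q\mathbf 1=0$, we have $\langle\mathbf 1,z^t\rangle=0$ for all $t$. Suppose that $x^t\to x^*$. Every discarded entry is bounded by the $k$-th largest magnitude in $x^t$, and $k\ge2$. Hence $\limsup\|z^t-x^t\|_\infty\le1/(2d)$. This gives $\liminf\langle\mathbf 1,z^t\rangle\ge\frac12$, a contradiction.

For the final claim we may assume $\Delta>40v$, so that $\kappa>40$. Part (b) forces $\alpha\ge\eta\Delta/18$. Part (a) forces $\eta v\ge\frac{39}{40}\alpha\gamma_k$. Together they give $\gamma_k\le20v/\Delta$, which is the claim. $\blacksquare$

### D.2 Proof of Theorem 4

Put $a=v(\kappa+1)/2$. For $I\subseteq[m]$ with $|I|=j$, define on $\mathbb R^m$

$$f_I(x)=\frac a2\Big(\|x\|^2-\frac{\langle\mathbf 1_I,x\rangle^2}j\Big)+\frac vj\big(\langle\mathbf 1,x\rangle-j\big)^2.$$

This is a convex quadratic minimized at $\mathbf 1_I$. At a point that vanishes on $I$, its value and gradient are given by formulas that do not involve $I$.

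Let $Q$ be its Hessian, and let $\|u\|_0\le s:=(\kappa-1)j/4$. Write $u=\theta\mathbf 1_I/\sqrt j+u'$ with $u'\perp\mathbf 1_I$. Then $\langle\mathbf 1,u\rangle=\theta\sqrt j+\sum_{i\notin I}u_i$, and the last sum has magnitude at most $\sqrt s\,\|u'\|$. Using $(p+p')^2\ge p^2/2-p'^2$, we get

$$u^\top Qu=a\|u'\|^2+\frac{2v}j\langle\mathbf 1,u\rangle^2\ge\Big(a-\frac{2vs}j\Big)\|u'\|^2+v\theta^2=v\|u\|^2.$$

Also $u^\top Qu\le(a+2vs/j)\|u\|^2=L\|u\|^2$.

(a) Take $j=1$ and $m=\lfloor(\kappa-1)/4\rfloor$, so that $m\ge\max\{8,\kappa/5\}$. Let $f$ be the sum of $k^*$ such functions on disjoint blocks, with independent uniform hidden indices. Then the eigenvalues of its Hessian lie in $[v,L]$, and $\|x^*\|^2=k^*$.

A query can be answered by testing, one at a time, whether each of its nonzero coordinates is hidden. Give the method the results of these tests. There are at most $N=kT\le mk^*/12$ of them.

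At most $2N/m$ blocks receive $m/2$ or more tests. Consider a test in an unsolved block that has had fewer than $m/2$ earlier tests. It succeeds with conditional probability at most $2/m$. So the expected number of blocks that are solved or receive at least $m/2$ tests is at most $4N/m\le k^*/3$.

In every other block, the hidden index is conditionally uniform on at least four coordinates. Such a block contributes at least $\frac34$ to the conditional expected squared error. The total expected squared error is therefore at least $\frac23\cdot\frac34k^*=k^*/2$, and some choice of hidden indices attains this bound.

(b) Take $m=d$, $j=k^*$ and $I$ uniform. Fix the method's random seed, and run it on the formulas that do not involve $I$. This run touches at most $kT$ coordinates. It agrees with the true run unless $I$ contains one of them, which has probability at most $kk^*T/d\le\frac14$.

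Let $\hat x$ be the output of this run, and let $\hat I=\{i:\hat x_i>\frac12\}$. If $\|\hat x-\mathbf 1_I\|^2<k^*/8$, then $|\hat I\,\triangle\,I|<k^*/2$. In that case $|\hat I|<3k^*/2$ and $\hat I\cap I\ne\emptyset$. Since $\hat I$ does not depend on $I$, this has probability at most $3(k^*)^2/(2d)\le\frac14$. Averaging over the seed and then choosing $I$ proves the claim. $\blacksquare$
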